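# Minimax Expected Shortfall Regression for High-Dimensional Additive Models: The Exact Cost of the Unknown Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expected shortfall (ES) regression is usually carried out in two steps, the first of which estimates the conditional quantile. For additive models in which the quantile and the ES share $s$ active components, Honda and Peng obtained the squared error $sn^{-4/5}\log p$ under sub-exponential errors and $s^2\log p=o(n^{2/5})$. We determine the minimax rate, logarithmic factors included, when the errors have only a finite variance and the quantile may be less sparse and less smooth than the ES. If the ES has $s$ components of smoothness $\nu$ and the quantile has $k$ components of smoothness $\alpha$, then under a growth condition the rate is
$$s\Big\{n^{-\frac{2\nu}{2\nu+1}}+\frac{\log p}{n}\Big\}+k^2\Big\{\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4\alpha}{4\alpha+1}}+\frac{\log p}{n}\Big\}^2 .$$
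The cost of the quantile is thus set by the rate at which it can be detected, which can be polynomially faster than the rate at which it can be estimated. When the covariates have full support and $\alpha>3/2$, we find the minimax rate for every $k$ up to $p$. In particular, for twice differentiable components, the optimal rate of additive mean regression is then attained with no sparsity assumption on the quantile.

**Keywords:** expected shortfall; quantile regression; additive models; minimax rate; double cross-fitting; heavy tails.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$, where $X\in[0,1]^p$ and $p\ge n$. Fix $\tau\in(0,1)$. We consider additive models for the conditional $\tau$-th quantile and the conditional expected shortfall (ES):
$$Q(X)=g_0+\sum_{j=1}^p g_j(X_j),\tag{1}$$
$$S(X)=\tau^{-1}\mathrm E[YI\{Y\le Q(X)\}\mid X]=h_0+\sum_{j=1}^p h_j(X_j).\tag{2}$$
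Here $X_j$ is the $j$-th coordinate of $X$, and all $g_j$ and $h_j$ with $j\ge1$ integrate to zero on $[0,1]$. The target is $S$, and $Q$ is a nuisance function.

These models were studied by Honda and Peng [7], who assumed a common active set of size $s$, twice differentiable components and sub-exponential errors. Their Theorem 2 gives the squared error $O_p(sn^{-4/5}\log p)$ for a two-step group Lasso when $s^2\log p=o(n^{2/5})$. Under a further restriction on $s$, their Theorem 3 shows that the first step has no asymptotic effect on a group SCAD estimator. We ask what the best possible rate is, and exactly when the unknown quantile starts to affect it.

Let $S$ have $s$ components of smoothness $\nu$ and let $Q$ have $k\ge s$ components of smoothness $\alpha$, where $1<\alpha\le\nu$. Write $L=\log p$ and
$$\xi=n^{-2\nu/(2\nu+1)}+L/n,\qquad \zeta=(\sqrt L/n)^{4\alpha/(4\alpha+1)}+L/n .$$
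Theorems 1–2 show that the minimax squared error is of order $s\xi+k^2\zeta^2$. The law of $X$ and the conditional density are unknown, and only a second moment is required. Theorem 3 shows that the rate becomes $s\xi+\min(k^2\zeta^2,\zeta)$ when $X$ has full support and $\alpha>3/2$. This holds up to $k=p$.

The two-step method is due to [1] and was developed further in [6]. High-dimensional linear models are treated in [26], with heavy tails in [23] and with streaming data in [17] and [22]. Nonparametric models are treated in [24] and [25], and [13] gives a different approach to linear ES regression. The high-dimensional results assume a sparse quantile and plug in one estimate of it. Neyman orthogonality then leaves a bias that is quadratic in the error of that estimate. In our setting, bounding this bias by the estimation rate of $Q$ would give the term $k^2\{n^{-2\alpha/(2\alpha+1)}+L/n\}^2$. This is polynomially larger than $k^2\zeta^2$ when $L\asymp\log n$. To our knowledge, neither the smaller term nor its optimality has been established before.

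We use several ideas from other problems. The rate $s\xi$ is that of sparse additive mean regression [18]. The quantity $k\zeta$ is the squared detection boundary for sparse additive signals in Gaussian white noise [5, 9, 12], and our lower bound uses a prior of the type used there. An undetectable regression function is known to limit variance estimation in a similar way [20, 21]. The use of two independent nuisance estimates is the double cross-fitting of [16]. Our selection step modifies hard thresholding pursuit [4, 10]. Our last step combines the robust hard thresholding of [14] with the mean estimators of [8, 15].

Section 2 defines the estimator, and Section 3 contains the assumptions and results. The theorems are proved in Section 4, Section 5 concludes, and the lemmas are proved in the Appendix.

We write $[p]=\{1,\dots,p\}$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\tau,\alpha,\nu$ and the constants $C_0\ge1$ and $\kappa>0$ of Section 3. For an additive function $v(x)=v_0+\sum_jv_j(x_j)$ with $\int_0^1v_j=0$, put
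$$\|v\|^2=v_0^2+\sum_{j=1}^p\int_0^1v_j^2,\qquad \|v\|_*=\|v\|+\max_{j\in[p]}\|v_j\|_\infty .$$
Thus $\|v\|$ is the $L_2$ norm on the cube. For vectors, $\|\cdot\|$ is the Euclidean norm.

## 2 Estimation of expected shortfall

Set $m=\lceil\zeta^{-1/(2\alpha)}\rceil$ and $m'=\lceil\xi^{-1/(2\nu)}\rceil$. Divide $[0,1]$ into $m$ cells of equal length. Let $\Psi$ be an $L_2[0,1]$-orthonormal basis of the functions that integrate to zero and are polynomials of degree less than $\nu$ on each cell. Define
$$W=(1,\Psi(X_1)^T,\dots,\Psi(X_p)^T)^T,$$
with blocks $W_0,W_1,\dots,W_p$. Define $W'$ in the same way with $m'$ cells.

We identify a coefficient vector $v$ with the additive function $v(X)=W^Tv$, and likewise for $W'$. The two meanings of $\|v\|$ then agree. For $A\subset[p]$, the vector $v_A$ keeps the blocks in $A$ and sets the others to zero. The vector $P_Av$ keeps the intercept as well. For a function $w$ on $[0,1]$, let
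$$|w|_m=\max_{\text{cells }I}\Big(m\int_Iw^2\Big)^{1/2},$$
and put $|v|_m=\max_{j\in[p]}|v_j|_m$. For coefficient vectors, $\|v_j\|_\infty\asymp|v_j|_m\le\sqrt m\|v_j\|$.

Let $\eta=1/(2C_0^2)$, $\gamma=1-\eta/C_0^2$ and $T=\lceil\log^2n\rceil$. Fix an integer $J$ with $\gamma_*:=\gamma(1+\sqrt{2/J})<1$. Divide the data into six parts $\mathcal D_1,\dots,\mathcal D_6$ of size $\lfloor n/6\rfloor$. To *cut* a sample of size $n'$ means to extract disjoint batches of sizes $\lfloor n'/\{2(T-t+1)^2\}\rfloor$, $t=1,\dots,T$.

**Step 1. The group Lasso for $Q$.** As in [7] and [11], with the check function $\rho_\tau(u)=u(\tau-I\{u\le0\})$, compute
$$\widehat\beta\in\operatorname*{argmin}_\beta\Big[\frac1{|\mathcal D_1|}\sum_{i\in\mathcal D_1}\rho_\tau\{Y_i-\beta(X_i)\}+\lambda\sum_{j=1}^p\|\beta_j\|\Big],\qquad\lambda=\log n\sqrt{\frac{m+L}n}.$$
This is only the starting value of the following routine $\mathrm{GD}(A,\mathcal D)$. Cut $\mathcal D$ into batches $\mathcal B_1,\dots,\mathcal B_T$, put $z^{(0)}=\widehat\beta$, and iterate
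$$\beta=P_Az^{(t-1)},\qquad z^{(t)}=\beta+\eta\operatorname*{ave}_{\mathcal B_t}\big[(\tau-I\{Y\le\beta(X)\})W\big],$$
where ave denotes the sample average. The output is $z^{(T)}$.

**Step 2. Selection for $Q$.** Let $A_0$ index the $Jk$ largest $\|\widehat\beta_j\|$, $j\in[p]$. Cut $\mathcal D_2$. In round $t$, run GD with the set $A_{t-1}$ on each half of batch $t$, and call the outputs $z^1$ and $z^2$. Let $A_t$ index the $Jk$ largest inner products $(z_j^1)^Tz_j^2$, $j\in[p]$.

After round $T$, compute $z=\mathrm{GD}(A_T,\mathcal D_3)$. Form $\widehat A$ by adding to $A_T$ the $k$ indices $j\notin A_T$ with the largest $|z_j|_m$.

The inner products find components that are too small to be estimated. The last $k$ indices catch components concentrated on a few cells.

**Step 3. The adjusted response.** Put $q_1=P_{\widehat A}\mathrm{GD}(\widehat A,\mathcal D_4)$ and $q_2=P_{\widehat A}\mathrm{GD}(\widehat A,\mathcal D_5)$. The usual adjusted response is
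$$Z(q)=\tau^{-1}\big[YI\{Y\le q(X)\}+q(X)(\tau-I\{Y\le q(X)\})\big],$$
and it satisfies $\mathrm E\{Z(Q)\mid X\}=S(X)$. We use instead
$$\widetilde Z=\tau^{-1}\Big[YI\{Y\le q_1(X)\}+\frac{q_1(X)+q_2(X)}2\,(\tau-I\{Y\le q_1(X)\})\Big].\tag{3}$$
The leading bias of $Z(q_1)$ is proportional to $(q_1-Q)^2$, while that of $\widetilde Z$ is proportional to $(q_1-Q)(q_2-Q)$. No density estimate is needed.

**Step 4. Robust hard thresholding for $S$.** We use Theorem 1.2 of [8]. Given $n'$ i.i.d. vectors with covariance matrix $\Sigma$ and a level $\delta>2^{-n'/C}$, it provides a polynomial-time estimator of the mean whose Euclidean error is at most
$$C\Big\{\sqrt{\operatorname{tr}\Sigma/n'}+\sqrt{\lambda_{\max}(\Sigma)\log(1/\delta)/n'}\Big\}\tag{4}$$
with probability at least $1-\delta$. Here $C$ is universal.

Cut $\mathcal D_6$ and put $\theta^{(0)}=0$. In round $t$, apply this estimator on batch $t$, with $\delta=p^{-3}$, to $\{\widetilde Z-\theta^{(t-1)}(X)\}W_j'$ for each $j=0,\dots,p$. Stack the results into $\widehat\mu$. Obtain $\theta^{(t)}$ from $\theta^{(t-1)}+\eta\widehat\mu$ by keeping the intercept and the $Js$ blocks of largest norm. Our estimator is $\widehat S=\theta^{(T)}$.

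## 3 Theoretical results

Throughout, $1<\alpha\le\nu$ are fixed, while $p$, $s$ and $k$ may depend on $n$. Put $U=Y-Q(X)$. The first assumption corresponds to Assumption A1 of [7].

**Assumption A1** The conditional distribution function $F(u\mid X)$ of $U$ has a density $f(u\mid X)\le C_0$ that is $C_0$-Lipschitz in $u$, and $f(0\mid X)\ge1/C_0$.

Let $\mathcal H(a)$ be the class of functions whose derivatives of orders $0,\dots,\lceil a\rceil-1$ are bounded by $C_0$, the last being Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $C_0$. We bound each component separately, whereas [7] bounds the sum of their norms.

**Assumption A2** $g_j\in\mathcal H(\alpha)$ and $h_j\in\mathcal H(\nu)$ for $j\in[p]$. At most $s$ of these $h_j$ are nonzero, and $|h_0|\le C_0$.

The next assumption holds if at most $k$ of the $g_j$ are nonzero. It also allows many small components.

**Assumption A3** $\sum_{j=1}^p\min(1,\|g_j\|_\infty/\sqrt\zeta)\le k$.

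For the covariates we assume the following, for all bounded additive $v$ with at most $n$ nonzero components.

**Assumption A4**

(1) Each $X_j$ has a density $\pi_j$ with values in $[1/C_0,C_0]$, and $\|v\|^2/C_0\le\mathrm Ev(X)^2\le C_0\|v\|^2$.

(2) $\mathrm E\{v(X)^2\mid X_j\}\le C_0\|v\|^2$ if $v_j=0$, and $\mathrm E\cosh v(X)\le1+C_0\|v\|^2$ if $\|v\|_*\le1$.

Part (1) is a sparse eigenvalue condition and takes the place of Assumptions A4–A5 of [7]. Part (2) has no counterpart there, and Proposition 1 dispenses with it in the range considered in [7]. Both parts hold if the density of $X$ is bounded above and below by positive constants. They also hold if the marginals are uniform and $X$ consists of any number of independent subvectors, each with such a density. We check this in the Appendix.

In place of the sub-exponential condition of [7], we require a second moment of the lower tail.

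**Assumption A5** $\mathrm E[U^2I\{U\le0\}\mid X]\le C_0$.

**Assumption A6** $1\le s\le k$ and $km(m+L)\le n^{1-\kappa}$.

Let $\mathcal P(s,k)$ be the set of laws that satisfy (1), (2) and Assumptions A1–A5.

**Theorem 1.** *Under Assumption A6, there is a constant $C$ such that*
$$\sup_{\mathrm P\in\mathcal P(s,k)}\mathrm P\big\{\|\widehat S-S\|^2>C(s\xi+k^2\zeta^2)\big\}\to0 .$$

By Assumption A4(1), the same bound holds for the prediction error. The next theorem shows that neither term can be improved.

**Theorem 2.** *Suppose that Assumption A6 holds, $k^2\le p^{1-\kappa}$, and $C_0$ exceeds a constant depending only on $\tau$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check S}\sup_{\mathrm P\in\mathcal P(s,k)}\mathrm P\big\{\|\check S-S\|^2\ge c(s\xi+k^2\zeta^2)\big\}\ge\frac12,$$
*where the infimum is over all estimators.*

To compare with [7], take $\alpha=\nu=2$ and $L\asymp\log n$. The rate is then $sn^{-4/5}+k^2n^{-16/9}(\log n)^{8/9}$.

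1. For $k=s$ the rate is $sn^{-4/5}$. The factor $\log p$ in [7] is removed, even for heavy-tailed errors.
2. The numbers of components may be as large as $n^{5/9-c}$ for any $c>0$, compared with $o(n^{1/5})$ in [7].
3. Within the range of Theorems 1–2, the quantile has no effect on the rate if and only if $k\lesssim\sqrt s\,n^{22/45}(\log n)^{-4/9}$. The plug-in bound described in Section 1 would require $k\lesssim\sqrt s\,n^{2/5}$.

We next remove the restriction on $k$. Let $\mathcal P^\circ(s,k)$ consist of the laws in $\mathcal P(s,k)$ for which the support of $X$ is $[0,1]^p$ and at most $k$ of the $g_j$ are nonzero. For $k=p$, this class imposes no sparsity on $Q$.

**Theorem 3.** *Let $\alpha>3/2$, $1\le s\le k\le p$ and $sm(m+L)\le n^{1-\kappa}$. Compute $\widehat S$ with $k$ replaced by*
$$k^\circ=\min\Big\{k,\ s+\Big\lceil\sqrt{C_0/(\tau\zeta)}\,\Big\rceil\Big\}.$$
*Then the conclusion of Theorem 1 holds over $\mathcal P^\circ(s,k)$ with the rate*
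$$s\xi+\min(k^2\zeta^2,\zeta).$$
*If $C_0$ is as in Theorem 2, the conclusion of Theorem 2 holds over $\mathcal P^\circ(s,k)$ with the same rate.*

If $\alpha=\nu$, then $\zeta\lesssim\xi$, so the rate is $s\xi$ even when all $p$ covariates affect the quantile. If $k=p$, $s$ is fixed and $L\asymp\log n$, then the rate $n^{-2\nu/(2\nu+1)}$ is attainable if and only if $\nu<2\alpha$.

When the two functions are equally complex and $s$ is smaller, Step 2 and Assumption A4(2) are unnecessary.

**Proposition 1.** *Suppose that $\alpha=\nu$, at most $s$ of the $g_j$ are nonzero, Assumptions A1, A2, A4(1) and A5 hold, and $s^2m'(m'+L)\le n^{1-\kappa}$. Run Step 1 with $m'$ in place of $m$, and Step 4 with $\widetilde Z=Z(\widehat\beta)$. Then $\|\widehat S-S\|^2\lesssim s\xi$ with probability tending to one.*

For $\nu=2$, the growth condition here follows from Assumption A8 of [7], with any $\kappa<1/5$.

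**Remark 1.** *There is also an analogue of the oracle comparison in Theorem 3 of [7]. On $\mathcal D_6$, regress $\widetilde Z$ and $Z(Q)$ by least squares on the intercept and the blocks of $W'$ that are active in (2). Under the conditions of Theorem 1, the two coefficient vectors differ in norm by $O_p(k\zeta+\sqrt{L/n})+o_p(\sqrt{s\xi})$.*

## 4 Proofs

We take $n$ large, and "w.h.p." means with probability tending to one uniformly over the class. A vector or index set is *sparse* if it has at most $Ck$ nonzero blocks or elements. Expectations involving estimated functions are taken over a new observation $(Y,X)$. We write $f=f(0\mid X)$ and often omit the argument $X$. Lemmas 1–6 are stated under Assumptions A1–A6.

Define
$$r=k\zeta+\sqrt{L/n},\qquad\varepsilon^2=k(m+L)/n+\sqrt{L/n}.$$
Let $G=\{j:\|g_j\|_\infty>\sqrt\zeta\}$, so that $|G|\le k$. Let $\bar\beta_0=g_0$. Let $\bar\beta_j$ be the $L_2[0,1]$ projection of $g_j$ on $\Psi$ for $j\in G$, and zero otherwise. Put $\omega=Q-\bar\beta$. For a random variable $R$, let
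$$\|R\|_\circ=(\mathrm ER^6)^{1/6}+\max_j\operatorname{ess\,sup}\{\mathrm E(R^2\mid X_j)\}^{1/2}.$$

**Lemma 1.** *(i) We have $\zeta\asymp\sqrt{L(m+L)}/n$, $\xi\asymp(m'+L)/n$ and $m'\lesssim m$. Moreover,*
$$mL/n\lesssim r\lesssim\varepsilon^2,\qquad m\varepsilon^2\le n^{-c},\qquad\varepsilon^3\le n^{-c}r .$$
*(ii) For sparse additive $v$ and integers $q\ge2$,*
$$\mathrm E|v|^q\le2C_0\,q!\,\|v\|^2\|v\|_*^{q-2},\qquad\mathrm E(v^2\mid X_j)\lesssim\|v\|^2+\|v_j\|_\infty^2 .$$
*In particular $\|v\|_\circ\lesssim\|v\|_*$. Also $\|\omega\|_\circ\lesssim\sqrt{k\zeta}$.*

*(iii) For sparse $B$, $\|P_B\mathrm E(RW)\|\lesssim(\mathrm ER^2)^{1/2}$, and the same holds for $W'$. For $j\in[p]$, $|\mathrm E(RW_j)|_m\lesssim\operatorname{ess\,sup}\mathrm E(|R|\mid X_j)$.*

Put $H=\mathrm E(fWW^T)$ and $M=I-\eta H$. The next lemma shows that a gradient step also contracts a norm equivalent to $\|\cdot\|_*$. This gives control of higher moments of the error without losing powers of $m$.

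**Lemma 2.** *For sparse $v$ and $B$, and all $j\in[p]$,*
$$\|P_BMv\|\le\gamma\|v\|,\qquad|(Mv)_j|_m\le\gamma|v_j|_m+C\|v\|.$$
*Consequently there are constants $c_1>0$ and $\gamma_1<1$ such that $N(v)=\|v\|+c_1|v|_m$ satisfies $N(P_BMv)\le\gamma_1N(v)$.*

The next two lemmas are versions of familiar facts; compare [10] and [11].

**Lemma 3.** *Let $\theta_j=0$ for $j\in[p]\setminus G'$, where $|G'|\le l$, and let $|A'|=Jl$. Suppose that $z$ and $\chi\ge0$ satisfy*
$$\|z_B\|^2\le2\|z_{B'}\|^2+\chi^2\quad\text{whenever }B\subset[p]\setminus A',\ B'\subset A',\ |B|=|B'|.\tag{5}$$
*Then $\|P_{A'}z-\theta\|\le(1+\sqrt{2/J})\|P_{A'\cup G'}(z-\theta)\|+\chi$.*

**Lemma 4.** *W.h.p., $\|\widehat\beta-\bar\beta\|\lesssim\sqrt k\,\lambda\le\varepsilon\log n$.*

For sparse $A$, let $\beta_A$ minimize $(\beta-\bar\beta)^TH(\beta-\bar\beta)$ subject to $P_A\beta=\beta$. Put
$$b_A=\beta_A-\bar\beta,\qquad\bar z(A)=\bar\beta+Mb_A=\beta_A-\eta Hb_A .$$
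The normal equations are $P_AHb_A=0$. Hence $P_A\bar z(A)=\beta_A$, and $(b_A)_j=(Mb_A)_j$ for $j\in A$. Lemma 2 therefore gives
$$|(b_A)_j|_m\lesssim\|b_A\|\quad(j\in A),\qquad (b_A)_j=-\bar\beta_j\quad(j\notin A).\tag{6}$$

Lemma 5 splits the error of GD into a noise term, which is small in each fixed direction, and a remainder of small norm.

**Lemma 5.** *Fix a sparse set $A$ and a starting value $\widehat\beta$ with $\|b_A\|\le T^2\varepsilon$ and $\|\widehat\beta-\bar\beta\|\le T^2\varepsilon$. Let $\mathcal D$ be an independent sample of size $n'\gtrsim n/T^2$, and put $\sigma_A=\sqrt r+\sqrt m\|b_A\|^2$. Then $\mathrm{GD}(A,\mathcal D)=\bar z(A)+e+d$, where $e$ and $d$ have the following properties.*

*(a) For each fixed sparse $u$ and $0<x\le n^{\kappa/2}k(m+L)$,*
$$\mathrm P\big(|u^Te|>C\|u\|\sqrt{x/n'}\big)\le2T\exp(-x).$$

*(b) With probability at least $1-1/p$, for all sparse $B$ and all $j\in[p]$,*
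$$\|P_Be\|\lesssim\sqrt{k(m+L)/n'},\qquad|e|_m\lesssim\sqrt{mL/n'},$$
$$\|P_Bd\|\lesssim\sigma_A,\qquad|d_j|_m\lesssim\sigma_A+I\{j\notin A\}|\bar\beta_j|_m^2 .$$

Lemma 6 is the key step. The squared approximation error of the selected model is of order $r$, which can be much smaller than the squared estimation error $\varepsilon^2$.

**Lemma 6.** *W.h.p., $\|b_{\widehat A}\|_*\lesssim\sqrt r$.*

Finally, define $\Lambda(\delta)=\int_0^\delta\{F(u\mid X)-\tau\}du$. This function is nonnegative, convex and 1-Lipschitz. By Assumption A1,
$$c\delta^2-C|\delta|^3\le\Lambda(\delta)\le C\delta^2 .\tag{7}$$
The map $q\mapsto Z(q)$ is $1/\tau$-Lipschitz with derivative $1-I\{Y\le q\}/\tau$. Hence
$$\mathrm E\{Z(q)\mid X\}=S-\Lambda(q-Q)/\tau.\tag{8}$$

**Proof of Theorem 1.** We first bound the bias of $\widetilde Z$. Condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$, on the events of Lemmas 4 and 6. Then $\sigma_{\widehat A}\lesssim\sqrt r$.

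Let $(e^a,d^a)$, $a=1,2$, be the terms given by Lemma 5 for the two runs in Step 3. The two pairs are independent. Write $\delta_a=q_a-Q=\tilde e_a+\tilde d_a$, where
$$\tilde e_a=P_{\widehat A}e^a,\qquad\tilde d_a=b_{\widehat A}+P_{\widehat A}d^a-\omega .$$
By Lemmas 1, 5(b) and 6, w.h.p.
$$\|\tilde d_a\|_\circ\lesssim\sqrt r,\qquad\|\delta_a\|_\circ\lesssim\varepsilon .\tag{9}$$

By (3), $\widetilde Z=Z(q_1)+(\delta_1-\delta_2)(I\{Y\le q_1\}-\tau)/(2\tau)$. Thus $|\widetilde Z-Z(Q)|\lesssim|\delta_1|+|\delta_2|$. Also, $\tau\{Z(Q)-S\}$ is $UI\{U\le0\}$ minus its conditional mean. So (9) and Assumption A5 give
$$\mathrm E[\{\widetilde Z-Z(Q)\}^2\mid X_j]\lesssim\varepsilon^2,\qquad\mathrm E\{(\widetilde Z-S)^2\mid X_j\}\lesssim1 .\tag{10}$$
By (8) and Assumption A1,
$$\begin{aligned}\mathrm E(\widetilde Z\mid X)-S&=-\frac{\Lambda(\delta_1)}\tau+\frac{(\delta_1-\delta_2)\{F(\delta_1\mid X)-\tau\}}{2\tau}\\&=-\frac f{2\tau}\big(\tilde d_1\tilde d_2+\delta_1\tilde e_2+\tilde d_2\tilde e_1\big)+O(|\delta_1|^3+|\delta_2|^3),\end{aligned}$$
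where the sum of the three products equals $\delta_1\delta_2$. By (9), the term $\tilde d_1\tilde d_2$ and the cubic remainder have $L_2(\mathrm P)$ norm $\lesssim r+\varepsilon^3\lesssim r$.

Consider $\delta_1\tilde e_2$. For $j\in\{0,\dots,p\}$ and a unit vector $w$,
$$\mathrm E(f\delta_1\tilde e_2\,w^TW_j')=u^Te^2,\qquad u=P_{\widehat A}\mathrm E\{f\delta_1(w^TW_j')W\}.$$
The vector $u$ does not depend on $\mathcal D_5$. By Lemma 1(iii) and conditioning on $X_j$, $\|u\|\lesssim\|\delta_1\|_\circ$. Apply Lemma 5(a) given $\mathcal D_4$, with $x=C(m'+L)$, to every $j$ and every $w$ in a $1/2$-net of the unit sphere. The net has at most $5^{Cm'}$ points, so w.h.p.
$$\max_j\|\mathrm E(f\delta_1\tilde e_2W_j')\|\lesssim\varepsilon\sqrt\xi .$$
The same argument given $\mathcal D_5$ applies to $\tilde d_2\tilde e_1$. With Lemma 1(iii), we conclude that w.h.p.
$$\max_{|B|\le3Js}\|P_B\mathrm E\{(\widetilde Z-S)W'\}\|\lesssim r+\varepsilon\sqrt{s\xi}.\tag{11}$$

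We now analyze Step 4 given $\mathcal D_1,\dots,\mathcal D_5$, assuming (10) and (11). Let $\bar\theta$ be the componentwise projection of $S$ on the basis with $m'$ cells. Then $S-\bar\theta$ has at most $s$ components, each bounded by $C\sqrt\xi$. Hence $\|S-\bar\theta\|_*\lesssim\sqrt{s\xi}\lesssim1$.

Put $v=\theta^{(t-1)}-\bar\theta$. By (10) and Lemma 1(ii), the covariance matrix of $(\widetilde Z-\theta^{(t-1)})W_j'$ has largest eigenvalue $\lesssim1+m'\|v\|^2$. Its dimension is $\lesssim m'$. By (4), w.h.p. in every round each block of $\widehat\mu$ differs from its target by at most
$$C(1+\sqrt{m'}\|v\|)(T-t+1)\sqrt\xi .$$
The target of $\widehat\mu$ is $-\mathrm E(W'W'^T)v+\mathrm E\{(\widetilde Z-\bar\theta)W'\}$. By Assumption A4(1), $I-\eta\mathrm E(W'W'^T)$ has norm at most $\gamma$ on sparse index sets. Keeping the largest blocks satisfies (5) with $\chi=0$. So Lemma 3 and (11) give
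$$\|\theta^{(t)}-\bar\theta\|\le\big(\gamma_*+CT\sqrt{sm'\xi}\big)\|\theta^{(t-1)}-\bar\theta\|+C\big\{r+(T-t+1)\sqrt{s\xi}\big\}.\tag{12}$$
Since $sm'\xi\lesssim n^{-\kappa}$, the first factor is at most $(1+\gamma_*)/2$. Moreover $\|\bar\theta\|\lesssim\sqrt s$ and $T\ge\log^2n$. Iterating (12) gives $\|\widehat S-S\|\lesssim r+\sqrt{s\xi}$. The theorem follows because $r^2\lesssim k^2\zeta^2+\xi$. □

**Proof of Remark 1.** The regressor vector has squared norm $\lesssim sm'\lesssim n^{1-\kappa}$. By the matrix Chernoff inequality and Assumption A4(1), the inverse of its sample Gram matrix has bounded norm w.h.p. The sample average of $\widetilde Z-Z(Q)$ times the regressor has a conditional mean bounded by (11). Its total conditional variance is $\lesssim\varepsilon^2sm'/n$ by (10). Since $\varepsilon\to0$, the claim follows. □

**Proof of Theorem 2.** It suffices to treat the two terms separately. Fix a smooth $\varphi$ supported in $(0,1)$ with $\varphi(1-x)=-\varphi(x)$ and $\int\varphi^2=1$. For $\varsigma\in\{-1,1\}^l$, put
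$$\varphi_{l,\varsigma}(x)=\sum_{i=1}^l\varsigma_i\varphi(lx-i+1).$$
These functions are uniformly bounded and integrate to zero, and $\int\varphi_{l,\varsigma}\varphi_{l,\varsigma'}=\varsigma^T\varsigma'/l$. Below, $a>0$ is a small constant, and $c,C$ do not depend on it.

*The term $s\xi$.* This part is the usual argument for mean regression [18]. Let $X$ be uniform and let $Y-h(X)$ be standard normal and independent of $X$, where
$$h(x)=a\sqrt\xi\sum_{i=1}^s\varphi_{m',\varsigma^i}(x_{j_i}).$$
Here $j_i$ lies in the $i$-th of $s$ disjoint sets of $\lfloor p/s\rfloor$ indices. Both $Q$ and $S$ equal $h$ plus a constant. Since $\sqrt\xi\asymp m'^{-\nu}\le m'^{-\alpha}$, these laws belong to $\mathcal P^\circ(s,k)$ for small $a$.

By the Varshamov–Gilbert bound [19, Lemma 2.9], there are at least $2^{m'/8}$ sign vectors at mutual Hamming distance at least $m'/8$. Each summand of $h$ thus ranges over an alphabet of $K\ge\lfloor p/s\rfloor2^{m'/8}$ functions at mutual squared distance at least $a^2\xi/2$. A Hamming ball of radius $s/2$ contains at most $2^sK^{s/2}$ words of length $s$. A greedy choice therefore gives at least $(K/4)^{s/2}$ functions $h$ at mutual squared distance at least $a^2s\xi/4$.

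Since $s\le p^{1-\kappa}$, the logarithm of their number is $\gtrsim s(m'+L)\asymp ns\xi$. The pairwise Kullback–Leibler divergences of the samples are at most $2a^2ns\xi$. Fano's inequality gives the bound for small $a$.

*The term $k^2\zeta^2$.* We construct laws with a varying quantile and an exactly constant ES. Take a compactly supported Lipschitz density $f_0$ that equals a constant $\bar f>0$ on $[-3,3]$ and has $\int_{-\infty}^0f_0=\tau$. Under $\mathrm P_0$, let $X$ be uniform and let $Y$ be independent of $X$ with density $f_0$. Then $Q=0$, and $S$ is a constant $S_0$.

Choose Lipschitz functions $\psi_1$, supported in $[-3,-1]\cup[1,3]$, and $\psi_2$, supported in $[-3,-1]$, with
$$\int\psi_1=\int\psi_2=0,\quad\int_{-3}^{-1}\psi_1=-1,\quad\int_{-3}^{-1}y\psi_1(y)dy=0,\quad\int y\psi_2(y)dy=-\tfrac12 .$$
Draw $j_i$ uniformly from the $i$-th of $k$ disjoint sets of $\lfloor p/k\rfloor$ indices, and draw uniform signs $\varsigma^i$, all independently. Put
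$$g(x)=a\sqrt\zeta\sum_{i=1}^k\varphi_{m,\varsigma^i}(x_{j_i}),\qquad\ell_g(x,y)=1+g(x)\psi_1(y)+\{g(x)^2-\|g\|^2\}\psi_2(y).$$
The components of $g$ lie in $\mathcal H(\alpha)$, and $\|g\|^2=a^2k\zeta\le n^{-c}$.

Let $\Omega_g=\{x:|g(x)|\le c_2\}$, where $c_2<1$ is a constant so small that $\ell_g\ge1/2$ on $\Omega_g$. Under $\mathrm P_g$, let $X$ be uniform on $\Omega_g$ and let $Y$ have conditional density $f_0(y)\ell_g(x,y)$. On $[-1,1]$ the conditional distribution function is $\tau+\bar f\{y-g(x)\}$, so $Q=g$. Furthermore,
$$\tau S(x)=\tau S_0+\frac{\bar f}2g(x)^2-\frac{\bar f}2\{g(x)^2-\|g\|^2\}=\tau S_0+\frac{\bar f}2a^2k\zeta .\tag{13}$$
Assumptions A1–A3 and A5 hold for large $C_0$.

We check Assumption A4. Hoeffding's inequality gives
$$\mathrm P_0(\Omega_g^c\mid X_j)\le2\exp\{-c/(k\zeta)\}\le n^{-3}.$$
So the marginal densities under $\mathrm P_g$ lie in $[1/2,2]$, and the joint density and the conditional densities given $X_j$ are at most 2. All upper bounds in Assumption A4 are therefore inherited from the uniform law; for the last one, note that $\cosh-1\ge0$. The lower bound follows from the Cauchy–Schwarz estimate $\mathrm E_0[v^2I\{\Omega_g^c\}]\le(n+1)n^{-3}\|v\|^2$. Thus $\mathrm P_g\in\mathcal P(s,k)$.

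Since $|\ell_g|\lesssim1+k^2\zeta\lesssim n$, the signed measure $\ell_g\mathrm P_0$ is within $Cn^{-2}$ of $\mathrm P_g$ in total variation. Their $n$-fold products are therefore within $o(1)$. Also, $\ell_g\mathrm P_0$ has total mass one. Suppose we show, with $g'$ an independent copy of $g$, that
$$\mathrm E_{g,g'}\{\mathrm E_0(\ell_g\ell_{g'})\}^n\le1+o(1).\tag{14}$$
The left side is the second moment of the mixed likelihood ratio. By the Cauchy–Schwarz inequality, the mixture of the $\mathrm P_g^n$ is then within $o(1)$ of $\mathrm P_0^n$ in total variation. Le Cam's two-point argument and (13) then finish the proof.

To prove (14), let $V$ be the number of indices shared by $g$ and $g'$, and let $\Gamma=\mathrm E_0(gg')$. Reflecting every coordinate within its cell changes the signs of both $g$ and $g'$, so their mixed moments of odd total order vanish. Cumulants add over independent coordinates, so
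$$\mathrm{Cov}_0(g^2,g'^2)=2\Gamma^2+O(a^4\zeta^2V).$$
With $c_3=\mathrm E_0\psi_1(Y)^2$, we obtain
$$0<\mathrm E_0(\ell_g\ell_{g'})\le\exp(c_3\Gamma+C\Gamma^2+Ca^4\zeta^2V).$$
Given $V$, the variable $\Gamma$ is $a^2\zeta/m$ times a sum of $mV$ independent signs. In particular, $|\Gamma|\le a^2\zeta V=o(1)$.

If $L\ge m$, then $\zeta\lesssim L/n$, and $n$ times the exponent is at most $Ca^2LV$.

If $L<m$, then $\zeta^2\lesssim mL/n^2$, and so $n\zeta^2\lesssim1$. Given $V$, $\Gamma$ is sub-Gaussian with variance proxy $w=a^4\zeta^2V/m$, where $n^2w\lesssim a^4LV$ and $nw\lesssim kL/n=o(1)$. By the Cauchy–Schwarz inequality,
$$\mathrm E\{\exp(nc_3\Gamma+Cn\Gamma^2)\mid V\}\le\exp(n^2c_3^2w)(1-4Cnw)^{-1/4}.$$

In both cases the left side of (14) is at most $\{1+o(1)\}\mathrm E\exp(Ca^2LV)$. Since $V$ is binomial with parameters $k$ and $1/\lfloor p/k\rfloor$,
$$\mathrm E\exp(Ca^2LV)\le\exp(2k^2p^{Ca^2-1}).$$
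This tends to one when $Ca^2<\kappa$, which proves (14). □

**Proof of Theorem 3.** By Assumption A5 and the Cauchy–Schwarz inequality,
$$0\le Q(X)-S(X)=\tau^{-1}\mathrm E[|U|I\{U\le0\}\mid X]\le\sqrt{C_0/\tau}.$$
By continuity and full support, these bounds on $Q-S$ hold on the whole cube. The oscillation of an additive function on the cube is the sum of the oscillations of its components. A component with integral zero is bounded by its oscillation. Therefore
$$\sum_{j=1}^p\|g_j-h_j\|_\infty\le\sqrt{C_0/\tau}.$$
At most $s$ of the $h_j$ are nonzero, so Assumption A3 holds with $k^\circ$.

The first relation in Lemma 1(i) does not involve $k$, and it gives
$$\zeta^{-1/2}m(m+L)/n\lesssim m^{3/2}\zeta^{1/2}\asymp\zeta^{1/2-3/(4\alpha)}\le n^{-c}.$$
Hence Assumption A6 holds for $k^\circ$, with a smaller $\kappa$. Theorem 1 gives the upper bound, because $(k^\circ\zeta)^2\lesssim\min(k^2\zeta^2,\zeta)+s^2\zeta^2$ and $s^2\zeta^2\lesssim sL/n$.

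For the lower bound, the first construction in the proof of Theorem 2 lies in $\mathcal P^\circ(s,k)$. Use the second construction with $k'=\min(k,\lfloor\zeta^{-1/2}\rfloor)$ in place of $k$. Then $\sup|g|\le Ca\le c_2$, so $\Omega_g$ is the whole cube. That construction requires only $k'\zeta\le n^{-c}$ and $k'^2\le p^{1-c}$. Both hold, since $k'\zeta\le\sqrt\zeta$ and $k'^2\le1/\zeta\le n^{4\alpha/(4\alpha+1)}$. Finally, $k'^2\zeta^2\asymp\min(k^2\zeta^2,\zeta)$. □

**Proof of Proposition 1.** Replace $(m,\zeta,k)$ by $(m',\xi,s)$ in the definitions of $\bar\beta$ and $\omega$. Then $\mathrm E\omega^2\lesssim s\xi$, and $\omega$ and $S-\bar\theta$ are bounded by $Cs\sqrt\xi\lesssim1$. Every coefficient vector $v$ with $O(s)$ blocks satisfies $\sup|v|\lesssim\sqrt{sm'}\|v\|$.

Given the bound on $\mathrm E\omega^2$, the proof of Lemma 4 uses Assumption A4(2) only to obtain $\mathrm E|v|^3=o(t_n^2)$. The sup-norm bound now gives $\mathrm E|v|^3\lesssim\sqrt{sm'}\,t_n^3=o(t_n^2)$. Thus $v=\widehat\beta-\bar\beta$ satisfies $\|v\|\lesssim\sqrt{s\xi}\log n$ and $\sup|v|\le n^{-c}$ w.h.p.

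By (7), (8) and the Lipschitz property of $\Lambda$,
$$|\mathrm E(\widetilde Z\mid X)-S|\lesssim v^2+|\omega|.$$
The right side has $L_2(\mathrm P)$ norm $\lesssim\sqrt{s\xi}$, so (11) holds with right side $\sqrt{s\xi}$. Also $\mathrm E\{(\widetilde Z-\bar\theta)^2\mid X\}\lesssim1$. In Step 4, the covariance bound becomes $1+sm'\|\theta^{(t-1)}-\bar\theta\|^2$. Hence (12) holds without $r$ and with first factor $\gamma_*+CT\sqrt{s^2m'\xi}=\gamma_*+o(1)$. Iteration completes the proof. □

## 5 Conclusion

We have found the minimax rate for high-dimensional additive ES regression under a second moment condition. The unknown quantile enters this rate through its detection boundary. For covariates with full support, the bounded gap between the quantile and the ES makes a sparsity assumption on the quantile unnecessary.

The estimator is designed to establish these rates. Its tuning uses $s,k,\alpha,\nu$ and $C_0$, and we have not studied it numerically. Adaptation to these quantities, the rate beyond Assumption A6, and the extension of Theorem 3 to $\alpha\le3/2$ remain open.

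## References

[1] S. Barendse. Efficiently weighted estimation of tail and interquantile expectations. Working paper, 2020.

[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37:1705–1732, 2009.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49:2543–2563, 2011.

[5] G. Gayraud and Y. Ingster. Detection of sparse additive functions. *Electronic Journal of Statistics*, 6:1409–1448, 2012.

[6] X. He, K. M. Tan, and W.-X. Zhou. Robust estimation and inference for expected shortfall regression with many regressors. *Journal of the Royal Statistical Society Series B*, 85:1223–1246, 2023.

[7] T. Honda and P.-H. Peng. Expected shortfall regression for high-dimensional additive models. Discussion Paper 2025-01, Graduate School of Economics, Hitotsubashi University, 2025.

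[8] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *The Annals of Statistics*, 48:1193–1213, 2020.

[9] Y. Ingster and O. Lepski. Multichannel nonparametric signal detection. *Mathematical Methods of Statistics*, 12:247–275, 2003.

[10] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*, 27, 2014.

[11] K. Kato. Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458, 2011.

[12] S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.

[13] Y. Li, S. Zhang, and X. He. Expected shortfall regression via optimization. arXiv:2602.18865, 2026.

[14] L. Liu, T. Li, and C. Caramanis. High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

[15] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *The Annals of Statistics*, 47:783–794, 2019.

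[16] W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

[17] H. Rao, T. Weng, Y. Jiang, and X. Guo. Renewable high-dimensional expected shortfall regression. arXiv:2608.01115, 2026.

[18] G. Raskutti, M. J. Wainwright, and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research*, 13:389–427, 2012.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710, 2018.

[21] L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36:646–664, 2008.

[22] Y. Wang, L. Peng, Y. Yu, and H. Lian. Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data. arXiv:2612.03673, 2026.

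[23] G. Wu, J. Bradic, K. M. Tan, and W.-X. Zhou. Linear hypothesis testing in high-dimensional expected shortfall regression with heavy-tailed errors. *Journal of Machine Learning Research*, 26(102):1–54, 2025.

[24] M. Yu, K. M. Tan, H. J. Wang, and W.-X. Zhou. Deep neural expected shortfall regression with tail-robustness. arXiv:2511.08772, 2025.

[25] M. Yu, Y. Wang, S. Xie, K. M. Tan, and W.-X. Zhou. Estimation and inference for nonparametric expected shortfall regression over RKHS. *Journal of the American Statistical Association*, 2025.

[26] S. Zhang, X. He, K. M. Tan, and W.-X. Zhou. High-dimensional expected shortfall regression. *Journal of the American Statistical Association*, 2025.

## 6 Appendix

**The examples for Assumption A4.** Under the uniform law, part (1) and the conditional bound follow from independence. If $\|v\|_*\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
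$$\mathrm E\cosh v\le\cosh(v_0)\prod_j(1+\|v_j\|^2)\le\exp(\|v\|^2)\le1+2\|v\|^2 .$$
Since $v^2$ and $\cosh v-1$ are nonnegative, the bounds extend to densities bounded above and below.

For independent subvectors with uniform marginals, $v-v_0$ is a sum of independent centered variables $v_B$, one for each subvector. Their variances add, and conditioning on $X_j$ affects only one of them. Since $e^x-1-x\le2(\cosh x-1)$, the preceding case gives $\mathrm E\exp(\pm v_B)\le1+C\|v_B\|^2$. Multiplying these bounds proves the remaining condition.

**Proof of Lemma 1.** (i) Assumption A6 gives $L\le n^{1-\kappa}$. So $\zeta,\xi\le n^{-c}$, $m\asymp\zeta^{-1/(2\alpha)}$ and $m'\asymp\xi^{-1/(2\nu)}$.

Let $\zeta_1=(\sqrt L/n)^{4\alpha/(4\alpha+1)}$. Then $\sqrt{mL}/n\asymp\zeta_1(\zeta_1/\zeta)^{1/(4\alpha)}$. This is always $\lesssim\zeta$, and it is $\asymp\zeta$ when $\zeta_1\ge L/n$. Hence $\zeta\asymp(\sqrt{mL}+L)/n$. Similarly $m'/n\lesssim\xi$, with equality of orders when $L\le n^{1/(2\nu+1)}$, so $\xi\asymp(m'+L)/n$. If $L\le n^{1/(2\alpha+1)}$, then $m\gtrsim n^{1/(2\alpha+1)}\gtrsim m'$. Otherwise $m\asymp(n/L)^{1/(2\alpha)}\gtrsim m'$.

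Since $\alpha>1$,
$$m\sqrt{L/n}\lesssim(L/n)^{1/2-1/(2\alpha)}\le n^{-c}.$$
This gives $mL/n\lesssim r$ and, with Assumption A6, $m\varepsilon^2\le n^{-c}$. The relation for $\zeta$ gives $r\lesssim\varepsilon^2\lesssim\sqrt m\,r$. Hence $\varepsilon^3\lesssim\sqrt m\,\varepsilon r\le n^{-c}r$.

(ii) Apply Assumption A4(2) to $v/\|v\|_*$ and use $|x|^q/q!\le2(\cosh x-1)$. For the conditional bound, write $v=v_j+(v-v_j)$.

Taylor approximation on each cell gives $\|\omega_j\|_\infty\lesssim m^{-\alpha}\le\sqrt\zeta$ for $j\in G$. Thus $\max_j\|\omega_j\|_\infty\lesssim\sqrt\zeta$, and $\sum_j\|\omega_j\|_\infty\lesssim k\sqrt\zeta$ by Assumption A3. Order the components by decreasing sup norm, and group them $k$ at a time into $\omega^{(1)},\omega^{(2)},\dots$. Each sup norm in a group is at most the average over the preceding group. Hence
$$\sum_l\|\omega^{(l)}\|_*\lesssim\sqrt{k\zeta}+k^{-1/2}\sum_j\|\omega_j\|_\infty\lesssim\sqrt{k\zeta}.$$
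The triangle inequality for $\|\cdot\|_\circ$ gives the claim.

(iii) The first bound follows from the Cauchy–Schwarz inequality and Assumption A4(1). Let $\Pi$ be the $L_2[0,1]$ projection on $\Psi$. It projects onto polynomials cell by cell and then subtracts the integral, so
$$|\Pi w|_m\le|w|_m+\Big|\int_0^1w\Big|.\tag{15}$$
The function with coefficient vector $\mathrm E(RW_j)$ is $\Pi\{\pi_j\mathrm E(R\mid X_j=\cdot)\}$. The second bound now follows from (15). □

**Proof of Lemma 2.** On sparse index sets, the eigenvalues of $H$ lie in $[C_0^{-2},C_0^2]$. Those of $M$ therefore lie in $[1/2,\gamma]$, which proves the first bound.

The function $w_j=\pi_j\mathrm E(f\mid X_j=\cdot)$ also takes values in $[C_0^{-2},C_0^2]$, and
$$(Mv)_j=\Pi\big[(1-\eta w_j)v_j-\eta\pi_j\mathrm E\{f(v-v_j)\mid X_j=\cdot\}\big].$$
By Assumption A4(2), the second function in the brackets is bounded by $C\|v\|$. The first has $|\cdot|_m$ norm at most $\gamma|v_j|_m$, and its integral is at most $\|v\|$ in absolute value. Now (15) gives the second bound. With $C$ the constant in that bound, take $c_1=(1-\gamma)/(2C)$ and $\gamma_1=(1+\gamma)/2$. □

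**Proof of Lemma 3.** Let $B=G'\setminus A'$. Then $|A'\setminus G'|\ge(J-1)l+|B|\ge J|B|$. Let $B'$ consist of the $|B|$ indices in $A'\setminus G'$ with the smallest $\|z_j\|$. Since $\theta$ vanishes on $A'\setminus G'$,
$$\|z_{B'}\|^2\le\|P_{A'\cup G'}(z-\theta)\|^2/J.$$
Combine this with (5) and the identity $P_{A'}z-\theta=P_{A'\cup G'}(z-\theta)-z_B$. □

**Proof of Lemma 4.** Put $\|v\|_1=\sum_{j\ge1}\|v_j\|$ and $t_n=C_1\sqrt k\lambda$, where $C_1$ is a large constant. By convexity, it suffices to show that w.h.p. the objective is larger at $\bar\beta+v$ than at $\bar\beta$ for all $v$ with
$$\|v\|+\|v\|_1/\sqrt k=t_n .$$
We bound the random part, the penalty and the expected loss in turn.

Let $\varsigma$ be a random sign attached independently to each observation. By symmetrization and contraction, the expected supremum over these $v$ of the absolute centered loss difference is at most
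$$C\sqrt k\,t_n\,\mathrm E\max_{0\le j\le p}\Big\|\operatorname*{ave}_{\mathcal D_1}(\varsigma W_j)\Big\|\lesssim\sqrt k\,t_n\sqrt{(m+L)/n}.$$
The last step uses Bernstein's inequality on a $1/2$-net in each block. For unit $w$, the variable $w^TW_j$ has bounded second moment and is bounded by $C\sqrt m$, and $m(m+L)\le n$. By Markov's inequality, the supremum is $o_p(\sqrt k\lambda t_n)$.

The penalty changes by at least $\lambda(\|v\|_1-2\sqrt k\|v\|)$. The expected loss changes by $\mathrm E\{\Lambda(v-\omega)-\Lambda(-\omega)\}$, and $\mathrm E\Lambda(\pm\omega)\lesssim k\zeta=o(k\lambda^2)$.

Suppose that $\|v\|<t_n/4$. The penalty then increases by at least $\sqrt k\lambda t_n/4$. Since $\Lambda\ge0$, the objective increases.

Suppose that $\|v\|\ge t_n/4$. As in [2], order the blocks by decreasing norm and group them $lk$ at a time into $v^{(1)},v^{(2)},\dots$, with the intercept in $v^{(1)}$. Here $l$ is a large fixed integer. Then
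$$\sum_{i\ge2}\|v^{(i)}\|\le\|v\|_1/\sqrt{lk}\le t_n/\sqrt l .$$
Assumption A4(1) and the triangle inequality give $\mathrm Ev^2\gtrsim t_n^2$. Lemma 1(ii) and the triangle inequality in $L_3$ give $\mathrm E|v|^3\lesssim\sqrt m\,t_n^3=o(t_n^2)$. By convexity, $\Lambda(v-\omega)\ge2\Lambda(v/2)-\Lambda(\omega)$. So by (7) the objective changes by at least $ct_n^2-3\sqrt k\lambda t_n$, which is positive for large $C_1$. □

**Proof of Lemma 5.** Write $b=b_A$, $\bar z=\bar z(A)$ and $\sigma=\sigma_A$. The batch sizes satisfy $n_t\asymp n'/(T-t+1)^2\gtrsim n/T^4$.

Put $y_t=P_A(z^{(t)}-\bar z)$, so that $P_Az^{(t)}-\bar\beta=b+y_t$. Let $\Delta_t$ be the batch average in step $t$ minus its mean given the earlier batches. With $v=b+y_{t-1}$,
$$z^{(t)}-\bar z=My_{t-1}+\eta\Delta_t+\eta a_t,\qquad a_t=\mathrm E(R_tW),\tag{16}$$
where $R_t=fv-\{F(v-\omega\mid X)-\tau\}$. By Assumption A1, $|R_t|\lesssim|\omega|+v^2$. Define
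$$e=\eta\sum_{t=1}^T(MP_A)^{T-t}\Delta_t,\qquad d=z^{(T)}-\bar z-e .$$

(a) The multiplier $\tau-I\{\cdot\}$ is bounded by one, and $\|u\|_*\lesssim\sqrt m\|u\|$. By Lemma 1(ii), Bernstein's inequality [3, Theorem 2.10] applies given the earlier batches, with variance factor $C\|u\|^2$ and scale $C\sqrt m\|u\|$. Since $mx\le n^{1-\kappa/2}\le n_t$, it gives
$$\mathrm P\big(|u^T\Delta_t|>C\|u\|\sqrt{x/n_t}\big)\le2\exp(-x)\tag{17}$$
for fixed sparse $u$. Apply (17) to the fixed vectors $(P_AM)^{T-t}u$, whose norms are at most $\gamma^{T-t}\|u\|$. Since $\sum_t\gamma^{T-t}(T-t+1)\lesssim1$, summation proves (a).

(b) Apply (a) with $x=Ck(m+L)$ to $1/2$-nets of the unit spheres of all sparse index sets. This bounds $\|P_Be\|$. Next, the inner product of $e_j$ with a normalized Legendre polynomial on one cell is a linear functional of $e_j$ with norm at most one. There are $O(pm)$ such functionals, so (a) with $x=CL$ bounds $|e|_m$. The same arguments applied to (17) give $\max_tN(P_A\Delta_t)\lesssim T^2\varepsilon$. For large $C$, these events together have probability at least $1-1/p$. We work on them.

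By Lemma 1 and (6), for sparse $B$ and all $j$,
$$\|P_Ba_t\|\lesssim\sigma+N(y_{t-1})^2,\qquad|(a_t)_j|_m\lesssim\sigma+N(y_{t-1})^2+I\{j\notin A\}|\bar\beta_j|_m^2 .\tag{18}$$
For the first bound we used $(\mathrm Eb^4)^{1/2}\lesssim\|b\|\|b\|_*\lesssim\sqrt m\|b\|^2$. Since $\sigma\lesssim\varepsilon$, Lemma 2 with (16) and (18) gives
$$N(y_t)\le\gamma_1N(y_{t-1})+CN(y_{t-1})^2+CT^2\varepsilon .$$
Initially $N(y_0)\lesssim\sqrt mT^2\varepsilon=o(1)$. By induction, $N(y_t)=o(1)$ uniformly in $t$. Hence $N(y_t)\lesssim\gamma_2^t+T^2\varepsilon$, where $\gamma_2=(1+\gamma_1)/2$. Lemma 1(i) gives $T^4\varepsilon^2\lesssim\sqrt r$. We may therefore replace $N(y_{t-1})^2$ by $\gamma_2^t$ in (18).

By (16), $d=Mw+\eta a_T$, where
$$w=(P_AM)^{T-1}y_0+\eta\sum_{t<T}(P_AM)^{T-1-t}P_Aa_t .$$
Lemma 2 and (18) give $N(w)\lesssim\sigma+T\gamma_2^T\lesssim\sigma$. Applying Lemma 2 to $Mw$ and (18) to $a_T$ proves the bounds on $d$. □

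**Proof of Lemma 6.** Work on the event of Lemma 4. Let $\mathcal E(A)=b_A^THb_A/2$, so that $\mathcal E(A)\asymp\|b_A\|^2$. Lemma 3 applied to $\widehat\beta$, together with the minimizing property of $\beta_{A_0}$, gives $\mathcal E(A_0)\lesssim T\varepsilon^2$.

Consider round $t$ given the earlier data. Write $A=A_{t-1}$, $A'=A_t$, $b=b_A$ and $\bar z=\bar z(A)$, and suppose that $\|b\|\le T^2\varepsilon$. Each half batch has size $n'\asymp n/(T-t+1)^2$. Lemma 5 gives independent decompositions $z^a=\bar z+e^a+d^a$, $a=1,2$. For $|B|\le Jk$,
$$(z_B^1)^Tz_B^2-\|\bar z_B\|^2=\bar z_B^T(e^1+e^2+d^1+d^2)+(e_B^1+d_B^1)^Te^2+(d_B^2)^Te^1+(d_B^1)^Td_B^2 .$$
Use Lemma 5(a), with $x=CkL$ and a union bound over $B$, for $\bar z_B^Te^a$ and for the second and third terms. For those two terms, condition on the first and the second half batch, respectively. Use Lemma 5(b) for all norms. With probability at least $1-C/p$, the absolute value of the display is, for every $B$, at most
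$$C\|\bar z_B\|\Big(\sqrt{\frac{kL}{n'}}+\sigma_A\Big)+C\frac{k\sqrt{L(m+L)}}{n'}+C\sigma_A^2\le\frac{\|\bar z_B\|^2+\chi^2}3,$$
where
$$\chi^2=C\{r(T-t+1)^2+m\|b\|^4\}.$$
The detection rate enters here, through $\sqrt{L(m+L)}/n\asymp\zeta$. By the definition of $A'$, the vector $\bar z$ therefore satisfies (5).

Put $v=P_{A'}\bar z$ and $w=\|\bar z_{A'\setminus A}\|$. Lemmas 2–3 give $\|v-\bar\beta\|\le\gamma_*\|b\|+\chi$. Also $v-\beta_A=\bar z_{A'\setminus A}-\bar z_{A\setminus A'}$, and the two index sets have equal size. Using (5),
$$(1-\gamma_*)\|b\|-\chi\le\|v-\beta_A\|\le(3w^2+\chi^2)^{1/2}.\tag{19}$$
The vector $Hb$ vanishes on $A$ and on the intercept, and it equals $-\bar z/\eta$ elsewhere. Hence $(v-\beta_A)^THb=-w^2/\eta$. Expanding the quadratic form at $\beta_A$ and using (19),
$$\mathcal E(A')\le\mathcal E(A)-\frac{w^2}\eta+\frac{3w^2+\chi^2}{4\eta}\le\mathcal E(A)-c\|b\|^2+C\chi^2 .$$
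Since $m\|b\|^2=o(1)$, this implies
$$\mathcal E(A_t)\le(1-c)\mathcal E(A_{t-1})+Cr(T-t+1)^2 .$$
By induction $\mathcal E(A_t)\lesssim T^2\varepsilon^2$, so the condition $\|b\|\le T^2\varepsilon$ holds in every round. The total failure probability is $O(T/p)$. Iterating up to $t=T$ gives $\mathcal E(A_T)\lesssim r$. As $\widehat A\supset A_T$, we obtain $\|b_{\widehat A}\|\lesssim\sqrt r$.

It remains to bound the sup norms. Let $z=\mathrm{GD}(A_T,\mathcal D_3)$ and $j\notin A_T$. By (6), $|\bar\beta_j|_m\le\sqrt m\|b_{A_T}\|=o(1)$. Lemmas 2 and 5(b), with $mL/n\lesssim r$, give w.h.p. for all such $j$
$$|z_j-\bar\beta_j|_m\le\{\gamma+o(1)\}|\bar\beta_j|_m+C\sqrt r .\tag{20}$$
Suppose that $j\in G\setminus\widehat A$. Then at least one of the $k$ added indices, say $j'$, lies outside $G$. Since $\bar\beta_{j'}=0$, (20) gives $|z_j|_m\le|z_{j'}|_m\lesssim\sqrt r$. Applying (20) to $j$ now gives $|\bar\beta_j|_m\lesssim\sqrt r$. Together with (6) for $\widehat A$, this shows that $|b_{\widehat A}|_m\lesssim\sqrt r$. □
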